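# Memory Is Not the Bottleneck: Efficient Forecasting of Unbounded Sequences against Deep State-Space Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip connections and linear recurrences let a neural network represent sequences with trend. We show that one can also efficiently learn to forecast as well as any such network of constant depth, provided its nonlinear units are not saturated. The data may be adversarial, and their magnitude enters the bounds only logarithmically. Every layer may contain integrators and undamped oscillators, so the network need never forget. The number of rounds and the cost per round are polynomial for polynomial activations and quasi-polynomial for sigmoidal ones. Under a standard hardness assumption, no polynomial bound exists in the sigmoidal case. The forecaster runs online gradient descent on a finite window of normalized inputs and its own past gradients.

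## 1 Introduction

Sigmoidal networks are known to fail on sequences with trend (Zhang and Qi, 2005). Toller et al. (2024) trace the failure to an *activation bottleneck*, a layer with bounded image through which all signals must pass. They recommend skip connections or linear recurrences. These repairs restore expressive power, but leave open whether the forecasts of a repaired network can be *learned*. Training is non-convex, the data leave every range seen before, and eigenvalues of modulus one give the hidden layers unlimited memory. The same question arises for deep state-space models (Gu et al., 2022; Orvieto et al., 2023).

Earlier work mostly treats long memory and nonlinearity separately. Online prediction of marginally stable *linear* systems is studied by Hazan et al. (2018), Ghai et al. (2020), Rashidinejad et al. (2020), Marsden and Hazan (2026), and Pai and Zheng (2026). Networks *without memory* can be learned by polynomial approximation (Zhang et al., 2016; Goel et al., 2017), and systems with fading memory have finite-window polynomial approximations (Boyd and Chua, 1985). Dogariu et al. (2025) treat marginally stable nonlinear systems, with rates governed by a condition number of a high-dimensional linear approximation. Sharan et al. (2018) show that short windows suffice statistically for hidden Markov models, but that learning to use them is computationally hard.

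In this paper, we give an efficient forecaster that competes with deep nonlinear networks *without a stability margin in any layer*. To our knowledge, it is the first such guarantee. The idea is to split each hidden signal into a part with short memory and a few slowly modulated oscillations. A correlation with an unknown oscillation forces an autocorrelation at a short lag, and the forecaster can see that autocorrelation in its own gradients.

We contribute: 1) An inverse theorem that turns correlation with a deep network into correlation with a finite-window monomial. 2) A forecaster with vanishing average regret on unbounded sequences. 3) A conditional lower bound.

Several ingredients are borrowed. The predictor is of NARMAX type (Leontaritis and Billings, 1985), and its analysis follows defensive forecasting (Vovk et al., 2005). The splitting filters are related to the reproducing filters of Juditsky and Nemirovski; see Ostrovskii (2024). Removing layers with van der Corput's inequality is modeled on the treatment of compact extensions in ergodic theory (Furstenberg, 1977). The normalization adapts online row selection (Cohen et al., 2016) and regression with abstention (Strehl and Littman, 2007).

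## 2 Theory

We first define the networks and then state the results. All proofs are in Appendix A.

### 2.1 Definitions

In round $t=1,\dots,T$, the forecaster sees $x_t\in\mathbb R^p$ and either predicts $\hat y_t$ or skips the round. It then sees $y_t\in\mathbb R$ and a convex 1-Lipschitz loss $\ell_t$, such as $\ell_t(u)=|u-y_t|$. One coordinate of $x_t$ equals 1. The others are arbitrary and may include $y_{t-1}$. All signals are zero for $t\le0$.

The entries of $x_t$ and $y_t$ are at most $M\ge1$ in absolute value, where $M$ may grow with $T$. We fix an integer $\nu\ge1$ and an integer *size parameter*
$$S\ge\max\{32,\ p,\ \log(MT)\}.$$
Logarithms are to base 2. The *mass* $\|g\|_1$ of a polynomial or linear combination $g$ is the sum of the absolute values of its coefficients. We identify a filter $(g_i)_{i\ge0}$ with the series $\sum_i g_i\omega^i$. Running time counts real arithmetic operations and subgradient evaluations.

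**Definition 1 (Admissible Recurrence).** Let $u_t$ consist of $x_t$ and the values $z_t$ of finitely many further signals $z$. Consider
$$s_{t+1}=As_t+Bu_t,\qquad v_t=c^\top s_t+d^\top u_t,\qquad s_1=0,$$
and write it as a convolution $v=h*x+\sum_z h^z*z$. The recurrence is admissible if

- $A$ has dimension at most $S$ and spectral radius at most 1;
- the entries of $h_0,\dots,h_{T-1}$ are at most $M$ in absolute value;
- $\sum_z\sum_{i<n}|h^z_i|\le Sn^\nu$ for all $n\le T$.

Impulse responses may thus grow polynomially. Nonzero initial states are covered by an input coordinate that equals 1 only at $t=1$.

**Definition 2 (Unsaturated Network).** A network is a finite list of units. Each unit has finitely many *pre-activations*, which are admissible recurrences reading $x$ and the outputs of earlier units. Its output $z$ is a causal function of its pre-activations, called its activation. The network's prediction $y^\star$ is one more admissible recurrence, reading $x$ and the unit outputs.

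The *level* of a unit is 1 if it reads no units, and otherwise 1 plus the largest level it reads. The *depth* is the largest level. The network is *unsaturated* on $x$ if all pre-activations and unit outputs lie in $[-1,1]$ up to time $T$.

Neither the number of units nor the states $s_t$ nor $y^\star$ are required to be bounded. The interval $[-1,1]$ is a normalization: a tanh unit operating on $[-\kappa,\kappa]$ has activation $\tanh(\kappa v)$.

**Definition 3 (Degree).** An activation has degree function $q(\cdot)\ge1$ if the following holds for every integer $\lambda\ge\log S$. There is a real polynomial in the delayed pre-activations, of degree at most $q(\lambda)$, whose mass and delays are at most $2^{\lambda q(\lambda)}$. It is within $2^{-\lambda}$ of $z_t$ for all $1\le t\le T$ whenever the pre-activations lie in $[-1,1]$.

We say that the activation has *degree* $q$ if $q(\lambda)=q$, and *steepness* $\beta$ if $q(\lambda)=\beta\lambda$. Here $q\ge2$ and $\beta\ge1$ are integers.

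**Definition 4 (Word).** Fix an input, a network that is unsaturated on it, and a signal $r$ with values in $[-1,1]$. A $(k,\lambda)$-word is a signal $F$ that is a product of at most $k$ factors, each of one of the following forms:

1. $r_{t-i}$ with $1\le i<2^\lambda$;
2. a *local signal* $\sum_{0\le i<2^\lambda}w_i^\top x_{t-i}$ that lies in $[-1,1]$ for all $t\le T$, where all entries of the $w_i$ lie in $[-M,M]$;
3. a delayed unit output $z_{t-i}$ with $0\le i<2^\lambda$.

Its level is the largest level of a unit occurring in it, or 0 if there is none.

### 2.2 Results

A multiplicative gate $v_tv'_t$ has degree 2. Sigmoidal activations have finite steepness, even inside a contracting loop.

**Lemma 1.** *For $\kappa\ge1$, the activations $\tanh(\kappa v)$ and $1/(1+e^{-\kappa v})$ have steepness $O(\kappa^2)$. Further, let $z_t=\tanh(Wz_{t-1}+\kappa v_t)$ be a layer of width at most $S$, with absolute row sums of $W$ at most $\gamma<1$. Then each of its coordinates has steepness bounded in terms of $\kappa$ and $\gamma$ only.*

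The next lemma is the inverse theorem. It removes one level of the network at a cost that does not depend on the length of its memory.

**Lemma 2.** *Let all activations have degree function $q(\cdot)$. Let $\lambda\ge\log S$ and $1\le k\le2^\lambda$ be integers, and put*
$$n=k\,q(4\lambda),\qquad k'=5n,\qquad \lambda'=256\,\nu n^2\lambda.\tag{1}$$
*Suppose that $T\ge2^{\lambda'}$ and that a $(k,\lambda)$-word $F$ of level at most $L$, where $L\ge1$, satisfies $|\sum_t r_tF_t|\ge2^{-\lambda}T$. Then some $(k',\lambda')$-word $F'$ of level at most $L-1$ satisfies $|\sum_t r_tF'_t|\ge2^{-\lambda'}T$.*

A local signal can be a small difference of very large numbers. The following normalization removes this difficulty.

**Lemma 3.** *Let $X_1,\dots,X_T\in[-MT,MT]^N$, where $N\le T$ and $T\ge2$. An online procedure, using $O(N^3S)$ operations per round, stores at most $10NS$ rounds $t_1,t_2,\dots$. On seeing $X_t$, it outputs $\alpha_t\in\mathbb R^{10NS}$ with $\|\alpha_t\|_2\le1$, supported on the indices $i$ with $t_i\le t$. For all $t$ and all $w\in[-MT,MT]^N$,*
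$$\Big|w^\top X_t-\sum_i\alpha_{t,i}\,w^\top X_{t_i}\Big|\le\frac1T.$$

**The forecaster.** Let $\Delta$ be the depth to compete with and put $\Lambda=64S^3$. Starting from $(1,\lceil(5\nu+13)\log S\rceil)$, apply the map (1) exactly $\Delta+1$ times and call the result $(k,\lambda)$. Set $\theta_1=0$. In round $t$:

1. *Baseline.* Feed $Y_t=(y_{t-1},\dots,y_{t-\Lambda},x_t,\dots,x_{t-\Lambda+1})$ to the procedure of Lemma 3. If $t$ is stored, skip the round and afterwards set $b_t=y_t$. Otherwise set $b_t=\sum_i\alpha_{t,i}y_{t_i}$.
2. *Features.* Feed $(x_{t-i},b_{t-i})_{0\le i<2^\lambda}$ to a second copy of the procedure, obtaining $\alpha'_t$. Set
$$\Psi_t=(1,\ r_{t-1},\dots,r_{t-2^\lambda},\ \alpha'_t)^{\otimes k}.$$
3. *Gradient step.* Unless the round is skipped, predict $\hat y_t=b_t+\theta_t^\top\Psi_t$ and take $r_t\in\partial\ell_t(\hat y_t)$. In skipped rounds set $r_t=0$. Update $\theta_{t+1}=\theta_t-r_t\Psi_t/\sqrt T$.

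**Theorem 4.** *For all $\Delta$ and $\nu$ there is a constant $C$ with the following property. Let*
$$T_0=\begin{cases}S^{\,q^C}&\text{for activations of degree }q,\\[2pt] 2^{(\beta\log S)^C}&\text{for activations of steepness }\beta,\end{cases}$$
*and let $T\ge T_0$. On every sequence, the forecaster skips at most $S^8$ rounds and uses $O(T_0)$ operations per round. Moreover,*
$$\sum_{t\ \mathrm{not\ skipped}}\big(\ell_t(\hat y_t)-\ell_t(y^\star_t)\big)\le\frac TS\tag{2}$$
*simultaneously for all networks of depth at most $\Delta$ with such activations that are unsaturated on $x$ and satisfy $\max_t|y_t-y^\star_t|\le S$.*

For fixed $\Delta,\nu$ and fixed $q$ or $\beta$, one can take $S$ as large as $T$ permits. The total time is then $O(T^2)$. For some $c>0$, the regret is $O(T^{1-c})$ against polynomial networks and $O(T\,2^{-(\log T)^c})$ against sigmoidal networks. Any polynomial growth of the data is allowed.

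The gap between these cases is likely inherent. The *sparse parity assumption* says that for every $c$ there is a $k$ with the following property. No randomized $O(n^c)$-time algorithm, in our model of computation, distinguishes uniform points of $\{\pm1\}^n$ labeled by a parity of $k$ coordinates with 10% noise from randomly labeled points. The known algorithms need time $n^{\Omega(k)}$ (Valiant, 2015). A standard reduction, like that of Goel et al. (2017), gives the following.

**Proposition 5.** *Under the sparse parity assumption, no forecaster satisfies Theorem 4 with $T_0$ polynomial in $S$ for tanh networks of depth one. For polynomial activations, the exponent of $S$ cannot be independent of $q$.*

## 3 Examples

We report no experiments. The following models illustrate the scope of Theorem 4, on inputs where they are unsaturated.

- **Lines, random walks and trends.** A line, or a random walk with drift and bounded steps, is predicted within a bounded error by $y^\star_t=y_{t-1}+a$. Polynomial trends and seasonal terms need only a few more states. One may add a sigmoidal network acting on unknown bounded combinations of several trending series, as in nonlinear error-correction models.
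- **Deep state-space models.** These alternate linear recurrences with pointwise nonlinearities. A diagonal recurrence with eigenvalues in the closed unit disc has $\nu=1$. Purely linear paths through several layers merge into one recurrence with more states, so they may carry unbounded signals.
- **Linear attention.** A head $\sum_{i\le t}\gamma^{t-i}(\mathsf q_t^\top\mathsf k_i)\mathsf v_i$ with $|\gamma|\le1$ uses two levels of multiplicative gates. It falls under the polynomial case.
- **Networks that never forget.** Let $v_t=\sum_{i\le t}x_i^{(1)}$ and $v'_t=\sum_{i\le t}v_ix^{(2)}_i$ both stay in $[-1,1]$, and let $y^\star_t=v'_tx^{(3)}_t$. No function of a bounded input window approximates this map uniformly, yet (2) holds.

## 4 Discussion

**Relation to activation bottlenecks.** Toller et al. (2024) show that a network with bounded output cannot follow an unbounded sequence. Theorem 4 is a positive counterpart: once linear paths carry the trend, the accuracy of the whole network can be reached efficiently. They also warn against min-max normalization, which assumes a fixed range. Lemma 3 assumes only a bound on the logarithm of the range.

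**Why a finite window suffices.** The forecaster does not approximate the network's input-output map. It only needs its gradients to be nearly uncorrelated with $y^\star-b$. By Lemma 2, any such correlation leaves a short-range pattern in the gradients, which gradient descent then exploits.

**Limitations.** The exponents are large, and $C$ grows exponentially with depth in the sigmoidal case. The theorem therefore concerns complexity and does not give a practical method. It does not recover the network's weights. It also excludes gates inside the recurrence, and hence general LSTMs and GRUs.

Some restrictions of this kind are needed. Unrestricted recurrent sigmoids simulate finite automata, and saturated sigmoids simulate intersections of halfspaces. Both are hard to learn under cryptographic assumptions (Kearns and Valiant, 1994; Klivans and Sherstov, 2009).

## Appendix A. Proofs

Throughout, $\Lambda=64S^3\le S^5$ and $\lambda\ge\log S\ge5$.

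### A.1 Proof of Lemma 1

We must approximate each activation within $2^{-\lambda}$ by a polynomial of degree $O(\lambda)$ and controlled mass.

*Proof.* A polynomial of degree $D$ in $N$ variables that is bounded by 2 on $[-1,1]^N$ has mass at most $2(6N+6)^D$. Indeed, its tensor Chebyshev expansion has at most $(N+1)^D$ terms. Each coefficient is at most $2^{D+1}$ in absolute value, and each basis polynomial has mass at most $3^D$.

On the strip $|\operatorname{Im}a|\le\tau\le\pi/4$ we have $|\tanh a|\le1$ and $|\tanh'a|\le\cos^{-2}\tau$. Hence $\tanh(\kappa v)$ is holomorphic and bounded by 1 inside a Bernstein ellipse with parameter $\rho=1+\Omega(1/\kappa)$. Such a function is within $2\rho^{-D}/(\rho-1)$ of a polynomial of degree $D$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). So $D=O(\kappa^2\lambda)$ suffices, with mass at most $2\cdot12^D\le2^{\lambda D}$. The logistic function equals $(1+\tanh(\kappa v/2))/2$.

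For the recurrent layer, restarting from zero $J$ steps earlier changes the output by at most $\gamma^J$. Take $J=O(\lambda)$ with $\gamma^J\le2^{-\lambda-1}$. Let $f(v)$ be one coordinate of the restarted output. It depends on at most $SJ$ variables.

Choose $\tau\in(0,\pi/4]$ with $\gamma'=\gamma\cos^{-2}\tau<1$. Replace $v$ by $\zeta v$, where $|\operatorname{Im}\zeta|<(1-\gamma')\tau/\kappa$. By induction over time, every argument of tanh has imaginary part at most $\gamma'\tau+(1-\gamma')\tau=\tau$ in absolute value. Thus $\zeta\mapsto f(\zeta v)$ is holomorphic and bounded by 1 on this strip.

We use a change of variable as in Barvinok (2016). Let $\varphi$ map the unit disc conformally onto the strip, with $\varphi(0)=0$ and $\varphi'(0)>0$. Then $\varphi(u_0)=1$ for some $u_0\in(0,1)$. The $j$-th Taylor coefficient of $u\mapsto f(\varphi(u)v)$ is a real polynomial in $v$ of degree at most $j$. By Cauchy's estimate it has modulus at most 1.

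Truncating at order $D$ and setting $u=u_0$ gives error at most $u_0^{D+1}/(1-u_0)$. So $D=O(\lambda)$ suffices, and the mass is $2^{O(\lambda^2)}$. All constants depend only on $\kappa$ and $\gamma$. ∎

### A.2 Proof of Lemma 2

Lemma 2 lowers the level of a word that correlates with $r$. We first construct the filters that split a pre-activation. Their number and masses do not depend on the time scale $m$.

**Lemma 6.** *Let $Q(\omega)=\prod_{i=1}^S(1-a_i\omega)$ have real coefficients, with all $|a_i|\le1$. For every integer $m\ge1$ there are polynomials $g_0,\dots,g_S$ with sum 1, each of degree at most $S^3m$ and mass at most $\Lambda$, such that:*

*(a) $g_0$ is real and divisible by $Q$, and $g_0(0)=1$;*

*(b) for each $i\ge1$ there is a $\zeta_i$ with $|\zeta_i|=1$ and $\|(1-\zeta_i\omega)g_i\|_1\le\Lambda/\sqrt m$.*

*Proof.* Put $\rho=S/(S+1)$ and
$$P(u)=\frac{1-u}{1-\rho u}\,\big(1-(\rho u)^{S^2}\big).$$
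This is a polynomial of degree $S^2$ with $P(0)=1$ and $P(1)=0$. On the closed unit disc, the first factor has modulus at most $2/(1+\rho)\le1+1/(2S)$. The second has modulus at most $1+2^{-S}\le1+1/(2S)$. Hence $|P|\le e^{1/S}$ there, and the Schwarz lemma gives $|1-P(u)|\le3|u|$.

Define
$$u_i(\omega)=\frac1m\sum_{j=1}^m(a_i\omega)^j,\qquad g_0=\prod_{j=1}^SP(u_j),\qquad g_i=\big(1-P(u_i)\big)\prod_{j<i}P(u_j).$$
The sum telescopes to 1, and the degree bound is clear. Each $P(u_j)$ is divisible by $1-a_j\omega$ and has constant term 1. The multiset of the $a_j$ is closed under conjugation. This proves (a).

Let $i\ge1$. On the unit circle, $|g_i|\le3e|u_i|\le9|u_i|$. By Parseval's identity, the coefficients of $g_i$ have Euclidean norm at most $9/\sqrt m$. At most $S^3m$ of them are nonzero, so $\|g_i\|_1\le9S^{3/2}$. Consequently $\|g_0\|_1\le1+9S^{5/2}\le\Lambda$.

Write $a_i=|a_i|\zeta_i$ with $|\zeta_i|=1$. On the unit circle,
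$$|1-\zeta_i\omega|\le|1-a_i\omega|+(1-|a_i|)\le2|1-a_i\omega|,\qquad |(1-a_i\omega)u_i|\le\frac2m.$$
So $(1-\zeta_i\omega)g_i$ is bounded there by $36/m$. It has at most $2S^3m$ nonzero coefficients. Its mass is therefore at most $36\sqrt{2S^3/m}\le\Lambda/\sqrt m$. ∎

For an admissible recurrence, pad $A$ with zeros to dimension $S$ and take $Q=\det(I-\omega A)$. By Cramer's rule, $Qh$ and all $Qh^z$ are polynomials of degree at most $S$. Hence
$$g_0*v=(g_0h)*x+\sum_z(g_0h^z)*z,\tag{3}$$
where all filters on the right are polynomials of degree less than $\Lambda m$. Their coefficients involve only the first $\Lambda m$ terms of $h$ and $h^z$. If $\Lambda m\le T$, admissibility gives
$$\text{the entries of }g_0h\text{ lie in }[-\Lambda M,\Lambda M],\qquad\sum_z\|g_0h^z\|_1\le\Lambda\,S(\Lambda m)^\nu.\tag{4}$$

*Proof of Lemma 2.* Set
$$\delta=2^{-13\lambda n},\qquad H=16/\delta^2,\qquad m=(2Hn/\delta)^2.$$
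Then $H$ and $m$ are integers with $H\le2^{27\lambda n}$ and $\Lambda m\le2^{87\lambda n}$. Both bounds are at most $T$.

*Step 1: expand the activations.* Let $i^*$ be the largest delay of a unit output in $F$. If there is no unit output, take $F'=F$. Multiplying $F$ by the indicator of $t>i^*$ does not change it. This indicator is a local signal, since it is a delay of the constant input coordinate.

Replace each unit output by its polynomial approximation with accuracy $2^{-4\lambda}$. This changes each $F_t$ by at most
$$(1+2^{-4\lambda})^k-1\le2k\,2^{-4\lambda}\le2^{-\lambda-1}.$$
The product of these polynomials has mass at most $2^{4\lambda n}$.

*Step 2: split the pre-activations.* Apply Lemma 6 to each pre-activation $v$ and write
$$v=\Lambda\sum_{i=0}^S\frac{g_i*v}{\Lambda}.$$
Each piece $(g_i*v)/\Lambda$ has modulus at most 1. Call it *fast* if $i=0$ and *slow* otherwise. Multiplying out increases the mass by a factor of at most $((S+1)\Lambda)^n\le2^{7\lambda n}$.

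Since $2^{-\lambda-1-11\lambda n}\ge\delta$, one of the resulting products satisfies
$$\Big|\sum_tf_tU_t\Big|\ge\delta T.$$
Here $U$ is the product of its delayed slow pieces, of which there are at most $n$. The signal $f_t$ is $r_t$ times its other factors. There are at most $n+1$ of these, including at most $n$ delayed fast pieces. Thus $f$ is real, $|f|\le1$ and $|U|\le1$. Set $f_t=0$ outside $[1,T]$.

*Step 3: remove the slow pieces.* By Lemma 6(b) and telescoping over the factors, there is a $\zeta$ with $|\zeta|=1$ and
$$|U_t-\zeta U_{t-1}|\le\frac n{\sqrt m}=\frac\delta{2H}\qquad\text{for all integers }t\le T.$$
If there is no slow piece, take $U\equiv1$ on all integers and $\zeta=1$. It follows that $|U_{t+j}-\zeta^jU_t|\le\delta/2$ whenever $0\le j<H$ and $t+j\le T$. Shifting the summation index by $j$ and averaging over $j$ gives
$$\frac{\delta T}2\le\sum_t\Big|\frac1H\sum_{j=0}^{H-1}\zeta^jf_{t+j}\Big|.$$
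At most $2T$ terms of the outer sum are nonzero. Apply the Cauchy–Schwarz inequality and expand the square:
$$\frac{\delta^2T^2}4\le2T\Big(\frac TH+\max_{1\le j<H}\Big|\sum_tf_tf_{t-j}\Big|\Big).$$
Since $\delta^2/8=2/H$, some $j$ with $1\le j<H$ satisfies $|\sum_tf_tf_{t-j}|\ge T/H$.

The product $f_tf_{t-j}$ is $r_t$ times at most $2n+3\le5n$ factors. Each is a strictly earlier value of $r$, a local signal, or a delayed fast piece. At most $2n$ are fast pieces.

*Step 4: expand the fast pieces.* Put $\Gamma=S(\Lambda m)^\nu$. By (3) and (4), a fast piece is a sum of two terms. The second is a combination, of mass at most $\Gamma$, of delayed outputs of units of level at most $L-1$. The first is a finite filter applied to $x$, with entries in $[-M,M]$.

The piece is bounded by 1 and the second term by $\Gamma$, so the first term is bounded by $1+\Gamma$. It is therefore $1+\Gamma$ times a local signal. Each fast piece is thus a combination of one local signal and delayed lower-level outputs, with mass at most $3\Gamma\le2^{89\nu\lambda n}$.

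Multiply out again. Some product $F'$ of at most $5n$ factors, of level at most $L-1$, satisfies
$$\Big|\sum_tr_tF'_t\Big|\ge\frac{T}{H(3\Gamma)^{2n}}\ge2^{-205\nu\lambda n^2}T\ge2^{-\lambda'}T.$$
All its delays are less than $2^\lambda+2^{4\lambda n}+H+\Lambda m\le2^{\lambda'}$. So $F'$ is a $(k',\lambda')$-word. ∎

### A.3 Proof of Lemma 3

We must express each $X_t$, up to a tiny error, as a bounded combination of a few stored vectors.

*Proof.* Put $\tau=1/(NMT^2)$ and $V=\tau^2I+\sum_iX_{t_i}X_{t_i}^\top$, summing over the rounds stored so far. If $X_t^\top V^{-1}X_t>1$, store $t$ and let $\alpha_t$ be the corresponding unit vector. The error is then zero.

Otherwise put $\alpha_{t,i}=X_{t_i}^\top V^{-1}X_t$. The remainder is $\xi=X_t-\sum_i\alpha_{t,i}X_{t_i}=\tau^2V^{-1}X_t$, and
$$\|\alpha_t\|_2^2+\tau^{-2}\|\xi\|_2^2=X_t^\top V^{-1}X_t\le1.$$
Hence $\|\alpha_t\|_2\le1$ and $|w^\top\xi|\le\sqrt N\,MT\tau\le1/T$.

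Each stored round at least doubles $\det V$. The inequality of arithmetic and geometric means gives
$$\det(V/\tau^2)\le(1+M^2T^3/\tau^2)^N\le(1+M^4T^9)^N\le(MT)^{10N}.$$
So at most $10N\log(MT)\le10NS$ rounds are stored. ∎

### A.4 Proof of Theorem 4

We bound the resources first and then prove (2).

*Proof.* Put $R=2^{k\lambda}$, where $(k,\lambda)$ are the forecaster's parameters.

For degree $q$, iterating (1) gives $k=(5q)^{\Delta+1}$ and $\lambda\le q^{O(1)}\log S$. For steepness $\beta$, one application of (1) increases $K=\max\{k,\lambda,\beta\}$ to at most $4096\,\nu K^7$. The final values therefore satisfy $k\lambda\le(\beta\log S)^{O(1)}$. The implied constants depend only on $\Delta$ and $\nu$. Choose $C$ so that $T_0\ge R^{12}$.

The first copy of Lemma 3 stores at most $10(S+1)\Lambda S\le S^8$ rounds, which bounds the number of skips. Always $|b_t|\le MT$, so Lemma 3 applies to the second copy too. Since $2^\lambda\ge S^{18}$, the dimension $N$ of $\Psi_t$ satisfies
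$$N\le\big(1+2^\lambda+10S(S+1)2^\lambda\big)^k\le R^2.$$
All entries of $\Psi_t$ lie in $[-1,1]$, and each round takes $O(R^{12})$ operations.

*The baseline.* Fix a network as in the theorem. Apply Lemma 6 with $m=1$ to the recurrence that produces $y^\star$. Write $g_0*y=g_0*(y-y^\star)+g_0*y^\star$, and use $g_0(0)=1$ together with (3) and (4). This gives
$$y_t=w^\top Y_t+e_t,\qquad|e_t|\le2S\Lambda^{\nu+1},$$
for a fixed $w$ with entries at most $\Lambda M\le MT$ in absolute value. In a round that is not skipped, Lemma 3 and $\|\alpha_t\|_1\le S^4$ yield
$$|y_t-b_t|\le1+(1+S^4)\cdot2S\Lambda^{\nu+1}.$$
In skipped rounds $b_t=y_t$. Therefore $|y^\star_t-b_t|\le E:=S^{5\nu+11}$ for all $t$.

Regard $b$ as one more input coordinate. Then $(y^\star-b)/E$ is an admissible recurrence with values in $[-1,1]$. Add it to the network as a unit with the identity activation. Its level is at most $\Delta+1$. Lemma 2 applies to the enlarged input, because its proof uses neither the number nor the magnitude of the input coordinates.

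*Gradient descent.* Let $Z=\sum_tr_t\Psi_t$. Expanding $\|Z\|_2^2$ gives
$$\sum_tr_t\,\theta_t^\top\Psi_t=\frac{\sum_tr_t^2\|\Psi_t\|_2^2-\|Z\|_2^2}{2\sqrt T}.$$
We have $|r_t|\le1$ and $N\sqrt T\le T/S$. By convexity, the left side of (2) is at most
$$\sum_tr_t(\hat y_t-y^\star_t)\le\frac T{2S}-\frac{\|Z\|_2^2}{2\sqrt T}+\Big|\sum_tr_t(y^\star_t-b_t)\Big|,\tag{5}$$
where skipped rounds contribute zero. If the last term is at most $T/(2S)$, then (2) follows.

*The correlated case.* Otherwise, the new unit's output $z$ satisfies
$$\Big|\sum_tr_tz_t\Big|\ge\frac{T}{2SE}\ge S^{-(5\nu+13)}T.$$
Apply Lemma 2 a total of $\Delta+1$ times. Its hypotheses persist, because $k'\le2^{\lambda'}$ at every step and $T\ge R$. We obtain a $(k,\lambda)$-word $F$ of level 0 with $|\sum_tr_tF_t|\ge2^{-\lambda}T$.

Let $t'_i$ be the rounds stored by the second copy of Lemma 3. Each local signal $\psi$ in $F$ is within $1/T$ of $\sum_i\psi_{t'_i}\alpha'_{t,i}$, and $|\psi_{t'_i}|\le1$. Substitute these expressions, and pad $F$ to exactly $k$ factors with ones. This gives a fixed vector $\theta\in[-1,1]^N$ with
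$$|F_t-\theta^\top\Psi_t|\le(1+1/T)^k-1\le2k/T\qquad\text{for all }1\le t\le T.$$
Hence $\sqrt N\,\|Z\|_2\ge2^{-\lambda}T-2k\ge2^{-\lambda-1}T$. Since $\sqrt T\ge R^6\ge2^{2\lambda+3}NE$,
$$\frac{\|Z\|_2^2}{2\sqrt T}\ge\frac{T^{3/2}}{2^{2\lambda+3}N}\ge ET.$$
The last term of (5) is at most $ET$, so (2) holds in this case too. ∎

### A.5 Proof of Proposition 5

We turn a forecaster with polynomial $T_0$ into a distinguisher for sparse parities.

*Proof.* Fix $k$ and a set $I$ of $k$ coordinates. The parity on $I$ is a single unit of degree $k$.

It is also a function of $v=k^{-1}\sum_{i\in I}x^{(i)}$, which takes $k+1$ values $v_0,\dots,v_k$. The functions $\tanh((v+a)/2)$ with $a\in[-1,1]$ span all functions on these values. Otherwise, some nontrivial sum $\sum_jc_j\tanh((v_j+a)/2)$ would vanish identically in $a$. This is impossible, because its terms have distinct complex poles $a=-v_j+\mathrm i\pi$. So the parity is computed by an unsaturated tanh network of depth one whose output mass depends only on $k$.

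For large $n$, both networks are admissible with $S=n+1$ and $M=\nu=1$. Run the forecaster on $T=\lceil\max\{T_0,10S^8\}\rceil$ samples with the absolute loss. Count the rounds in which it skips or predicts the wrong sign.

For a noisy parity, the network's loss is at most $0.22T$ with high probability. Each wrong sign costs the forecaster at least 1, so by (2) the count is at most $0.22T+T/S+S^8<0.4T$. For random labels, each round is counted with conditional probability at least $1/2$. By Azuma's inequality, the count then exceeds $0.45T$ with high probability.

This test takes time $O(TT_0)$. If the exponent in $T_0$ does not depend on $k$, that contradicts the assumption. ∎
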